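# Pure martingale bounds for multiple stopping problems with a refraction period

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual representation of Bender, Schoenmakers and Zhang for multiple exercise options with a refraction period uses one martingale per right, together with correction terms built from predictable processes. We determine how much the martingales can achieve without these terms. For a general cashflow, the best such bound is the value of the problem over chains of pseudo-stopping times. We then consider nonnegative additive cashflows with unit volume and a monotone refraction period. If the payoffs lie in $[0,1]$ and the refraction period leaves room for at most $L$ exercises, then $L$ martingales lower the perfect foresight bound by at most $\sqrt{L\log L}+\sqrt L$. The leading term is sharp over this class of models, including its constant. For a constant refraction period $\delta$, the worst ratio of bound to price is $\min(L,\delta)$. If moreover the payoffs are stationary and integrable, the bound agrees with perfect foresight to first order in the time horizon, for any number of rights.

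## 1 Introduction

Upper bounds for American options are usually computed by letting the holder see the future and charging a martingale penalty for it. By Rogers (2002) and Haugh and Kogan (2004), and in essence already by Davis and Karatzas (1994), the best martingale gives the exact price. For options with $L$ exercise rights, Meinshausen and Hambly (2004) found a dual involving martingales and stopping times. Schoenmakers (2012) then showed that $L$ martingales suffice, one for each number of remaining rights.

Swing contracts often prescribe a waiting time, or refraction period, between exercises. Exact duals for such contracts are due to Bender (2011) and to Bender, Schoenmakers and Zhang (2015), henceforth BSZ. Chandramouli and Haugh (2012) relate multiple stopping duals to the information relaxations of Brown, Smith and Sun (2010), and Laeven et al. (2024) extend pathwise duality to model uncertainty. Besides the increments of $L$ martingales, the penalty in Theorem 11 of BSZ contains terms
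$$\mathbb E_{j_k}A_{\rho^{j_{k-1}}}-\mathbb E_{j_{k-1}}A_{\rho^{j_{k-1}}}.$$
Here $j_k$ is the $k$th exercise date, $\rho^j$ is the first date allowed after an exercise at $j$, and the optimal $A$ is the predictable part of a Snell envelope. These terms vanish for a unit refraction period, so one might expect them to be a small correction which a better choice of martingales could absorb.

In this paper we ask what the best bound $D$ without these terms is. To our knowledge this has not been studied. We first identify $D$, for any cashflow, as the value of the multiple stopping problem over *pseudo-stopping times*. Such times were discovered by Williams (2002) and studied by Nikeghbali and Yor (2005). For a single right they are worth no more than stopping times; see Aksamit, Deng, Obłój and Tan (2019) for their role in American option duality. A chain of them, however, can anticipate a great deal.

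For nonnegative additive cashflows with unit volume we obtain the following results. The first two allow any monotone random refraction period, and the last two assume a constant one.

- The bound $D$ enforces the refraction constraint only in conditional mean (Theorem 4).
- Suppose the payoffs lie in $[0,1]$ and at most $L$ exercises fit into the horizon. Then $D$ is within $\sqrt{L\log L}+\sqrt L$ of the perfect foresight bound, whatever the filtration (Theorem 7). The worst case is asymptotically $\sqrt{L\log L}$ (Theorem 11).
- The ratio of $D$ to the price is at most $\min(L,\delta)$, and this is sharp (Proposition 6).
- For payoffs in $[0,1]$ and $1\ll h\ll L$, the bound $D$ equals, up to $o(L)$, the price for an insider who sees $h$ refraction periods ahead (Theorem 9). For stationary integrable payoffs, it equals the perfect foresight bound up to $o(T)$, where $T$ is the horizon (Corollary 10).

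Thus, in stationary models, the correction terms are needed for any first order improvement on the zero penalty.

Section 2 treats general cashflows. Section 3 contains the results on refraction periods. Section 4 gives an example in which the best martingales asymptotically overprice by 17.5%.

## 2 Pure martingale bounds for general cashflows

The dates are $0,\dots,T$, and unused rights are assigned to $\partial=T+1$. Let $(\mathcal F_t)_{0\le t\le\partial}$ be a filtration. We write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$, and $\Delta F_t=F_t-F_{t-1}$.

For each $j=(j_1,\dots,j_L)$ with $0\le j_1\le\dots\le j_L\le\partial$, let $X_j$ be integrable and $\mathcal F_{j_L}$-measurable. Let $\mathcal A$ be a random set of admissible tuples which contains $(\partial,\dots,\partial)$ and satisfies $\{j\in\mathcal A\}\in\mathcal F_{j_L}$.

We enlarge the probability space by a sequence of independent uniform variables, independent of $\mathcal F_\partial$, and keep the filtration unchanged. A *chain* is any random tuple $\tau=(\tau^1,\dots,\tau^L)$ on this space with $\tau\in\mathcal A$ a.s. The price $Y$ is the supremum of $\mathbb EX_\tau$ over chains of stopping times. The perfect foresight bound is $\Pi=\mathbb E\max_{j\in\mathcal A}X_j$. The *pure martingale bound* is
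$$D=\inf_{M^1,\dots,M^L}\mathbb E\max_{j\in\mathcal A}\Big(X_j+\sum_{k=1}^L\big(M^{L-k+1}_{j_{k-1}}-M^{L-k+1}_{j_k}\big)\Big),\qquad j_0:=0,$$
where the infimum runs over all martingales. We may let them start at zero. Putting $m^k=M^{L-k+1}-M^{L-k}$, with $M^0=0$, gives
$$D=\inf_{m^1,\dots,m^L}\mathbb E\max_{j\in\mathcal A}\Big(X_j-\sum_{k=1}^Lm^k_{j_k}\Big),\tag{1}$$
where the $m^k$ are arbitrary martingales starting at zero. Clearly $Y\le D\le\Pi$.

A random time $\sigma$ with values in $\{0,\dots,\partial\}$ is a *pseudo-stopping time* if $\mathbb Em_\sigma=0$ for every martingale $m$ with $m_0=0$. The *profile* of a random time is its dual optional projection
$$F_t=\sum_{s\le t}\mathbb P(\sigma=s\mid\mathcal F_s),\qquad F_{-1}=0.$$
The following is a discrete version of characterizations in Nikeghbali and Yor (2005) and Aksamit and Li (2016).

**Proposition 1.** *The following are equivalent:*

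*(a) $\sigma$ is a pseudo-stopping time;*

*(b) $\mathbb P(\sigma\le t\mid\mathcal F_{t+1})$ is $\mathcal F_t$-measurable for all $t\le T$;*

*(c) $F_\partial=1$.*

*In this case, for every stopping time $\rho$ with $t\le\rho\le\partial$,*
$$\mathbb P(\sigma<\rho\mid\mathcal F_t)=\mathbb E_tF_{\rho-1}.\tag{2}$$

*Proof.* Assume (a), and let $m$ have the single nonzero increment $\Delta m_{t+1}=\mathbb P(\sigma>t\mid\mathcal F_{t+1})-\mathbb P(\sigma>t\mid\mathcal F_t)$. Then $0=\mathbb Em_\sigma=\mathbb E(\Delta m_{t+1})^2$, which gives (b). Under (b), induction shows $F_t=\mathbb P(\sigma\le t\mid\mathcal F_t)$, hence (c). Since $\mathbb Em_\sigma=\mathbb E\sum_sm_s\Delta F_s=\mathbb E[m_\partial F_\partial]$, (c) implies (a). Finally,
$$\mathbb P(\sigma\ge\rho\mid\mathcal F_t)=\mathbb E_t\sum_{s\ge t}1_{\{\rho\le s\}}\Delta F_s=1-\mathbb E_tF_{\rho-1}.\qquad\square$$

**Theorem 2 (Primal representation).** *$D$ is the maximum of $\mathbb EX_\tau$ over all chains of pseudo-stopping times.*

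*Proof.* We use the following case of the minimax theorem of Fan (1953). If $\mathcal K$ is compact and convex, $\mathcal M$ is convex, and $f$ is affine in each variable and continuous in the first, then $\inf_{\mathcal M}\max_{\mathcal K}f=\max_{\mathcal K}\inf_{\mathcal M}f$.

Let $\mathcal K$ be the set of $\mathcal F_\partial$-measurable probability vectors $(\pi_j)_j$ supported on $\mathcal A$. It is convex and weak* compact in a finite power of $L^\infty$. Its elements are exactly the conditional laws of chains given $\mathcal F_\partial$. Put
$$f(\pi,m)=\mathbb E\sum_j\pi_j\Big(X_j-\sum_km^k_{j_k}\Big).$$
By (1), $D=\inf_m\max_\pi f$. If $\pi$ is the conditional law of $\tau$, then $\inf_mf(\pi,m)$ equals $\mathbb EX_\tau$ when every $\tau^k$ is a pseudo-stopping time, and $-\infty$ otherwise. $\square$

**Example 3.** Let $T=L=2$ and $X_j=Z_{j_1}+Z_{j_2}$, and require exercises to be two dates apart. Let $Z_0=Z_\partial=0$, $Z_1=1$, and let $Z_2$ be $0$ or $2$ with equal probability. In the natural filtration, $Y=1$ and $\Pi=3/2$.

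Put $\tau=(0,2)$ if $Z_2=2$, and $\tau=(1,\partial)$ otherwise. Every martingale with $m_0=0$ satisfies $m_{\tau^1}=0$ and $m_{\tau^2}=m_2$. Both times are therefore pseudo-stopping times, and $D=3/2$. The worthless exercise at date $0$ conceals the foresight, because exactly one right has been used by date $1$ in both scenarios.

## 3 Additive cashflow with a refraction period

From now on $X_j=\sum_kZ_{j_k}$, where $Z$ is nonnegative, adapted and integrable, and $Z_\partial=0$. For $t\le T$, let $\rho^t$ be a stopping time with values in $\{t+1,\dots,\partial\}$, and put $\rho^\partial=\partial$. We assume throughout that the refraction period is *monotone*, that is, $\rho^0\le\rho^1\le\dots\le\rho^\partial$. A tuple is admissible if $j_{k+1}\ge\rho^{j_k}$ for all $k<L$. In particular, at most one right is exercised at each date $t\le T$. A *constant* refraction period is $\rho^t=(t+\delta)\wedge\partial$.

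The earliest possible exercise times are the stopping times $s_1=0$, $s_{k+1}=\rho^{s_k}$. Monotonicity gives
$$\{s_{k+1}\le\rho^t-1\}\subset\{s_k\le t-1\}.\tag{3}$$

Call $(F^1,\dots,F^L)$ *feasible* if each $F^k$ is adapted and nondecreasing, with $F^k_{-1}=0$ and $F^k_\partial=1$, and
$$\mathbb E_tF^{k+1}_{\rho^t-1}\le F^k_{t-1},\qquad 0\le t\le T,\quad 1\le k<L.\tag{4}$$

**Theorem 4 (Refraction in conditional mean).** *The feasible families are exactly the profiles of chains of pseudo-stopping times. Consequently,*
$$D=\max_{F\text{ feasible}}\ \mathbb E\sum_{k=1}^L\sum_{t=0}^TZ_t\,\Delta F^k_t.$$

*Proof.* For any chain, monotonicity gives $\{\tau^{k+1}<\rho^t\}\subset\{\tau^k<t\}$. For pseudo-stopping times, (2) turns this into (4).

Conversely, let a feasible family be given. Put $\tau^{L+1}\equiv\partial$, with profile $F^{L+1}$ vanishing up to time $T$. Then (4) also holds for $k=L$. It holds for $t=\partial$ as well, by the case $t=T$. We construct $\tau^L,\dots,\tau^1$ in this order.

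Suppose that $\tau^{k+1}$ has profile $F^{k+1}$. For $t=\partial,T,\dots,0$ we choose disjoint events $H_t$ with
$$H_t\subset\{\rho^t\le\tau^{k+1}\},\qquad\mathbb P(H_t\mid\mathcal F_t)=\Delta F^k_t.$$
Assume this has been done for all $s>t$. By monotonicity, those $H_s$ are contained in $\{\rho^t\le\tau^{k+1}\}$. Hence, by (2) and (4), the event $B=\{\rho^t\le\tau^{k+1}\}\setminus\bigcup_{s>t}H_s$ satisfies
$$\mathbb P(B\mid\mathcal F_t)=1-\mathbb E_tF^{k+1}_{\rho^t-1}-(1-F^k_t)\ge\Delta F^k_t.$$
With a fresh uniform variable $U$ and $0/0=0$, take $H_t=B\cap\{U\le\Delta F^k_t/\mathbb P(B\mid\mathcal F_t)\}$.

The probabilities of the $H_t$ sum to one. Setting $\tau^k=t$ on $H_t$ gives a time with profile $F^k$ and $\rho^{\tau^k}\le\tau^{k+1}$. It is a pseudo-stopping time by Proposition 1. The formula for $D$ now follows from Theorem 2. $\square$

**Remark 5.** For a feasible family and a uniform variable $U$, put
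$$\hat\tau^k=\min\{t\ge0:F^k_t\ge U\}.\tag{5}$$
For fixed $U$ these are stopping times, and $\mathbb EZ_{\hat\tau^k}=\mathbb E\sum_tZ_t\Delta F^k_t$. They are admissible if (4) holds without the conditional expectation. Conversely, profiles of chains of stopping times satisfy this stronger inequality. So deleting $\mathbb E_t$ from (4) turns $D$ into $Y$. For $\rho^t=t+1$ the two constraints coincide, which recovers the identity $D=Y$ of Schoenmakers (2012).

**Proposition 6.** *For a constant refraction period, $D\le\min(L,\delta)\,Y$. For all $L$ and $\delta$, no smaller factor is valid in all models.*

*Proof.* Each time in (5) earns at most $Y$, so $D\le LY$. By (4), $F^{k+1}_t\le F^k_{t-1}$ for $t\le T$, so the times in (5) are distinct unless equal to $\partial$. Keeping only the exercises in one residue class modulo $\delta$ gives an admissible strategy. Hence $D\le\delta Y$.

For sharpness, let $n=\min(L,\delta)$, $t_0=n\delta$, $T=t_0+n$ and $0<\beta<1$. Let $\mathbb P(\sigma\ge j)=\beta^{2(j-1)}$ for $j\ge1$. Put $Z_t=0$ for $t\le t_0$, and
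$$Z_{t_0+j}=\beta^{-2(j-1)}1_{\{\sigma\ge j\}},\qquad1\le j\le n.$$
In its natural filtration, $Z$ is a martingale of mean one on these $n$ dates. Only one of them can be used, so $Y=1$.

Let $J_t=\sigma\wedge(t-t_0)^+$. Lack of memory gives
$$\mathbb E_t\beta^{-(J_T-J_{t-1})}\le\mathbb E\beta^{-\sigma}=(1+\beta)/\beta.$$
Together with (3) and Jensen's inequality, this shows that
$$F^k_t=1_{\{s_k\le t\}}(1+\beta)^{-k}\min\big(1,\beta^{k-J_t}\big),\qquad t\le T,$$
is feasible. For $k\le n$ we have $\Delta F^k_{t_0+k}=(1+\beta)^{-k}(1-\beta)$ on $\{\sigma\ge k\}$. Thus $D\ge(1-\beta)\sum_{k=1}^n(1+\beta)^{-k}$, which tends to $n$ as $\beta\downarrow0$. $\square$

### 3.1 Lower bounds based on exponential profiles

For any chain, let $x_t$ be the indicator of an exercise at $t\le T$, and call $u_t=\mathbb E_tx_t$ its *intensity*. The expected payoff is $\mathbb E\sum_tZ_tu_t$. By monotonicity, at most one exercise falls into $[t,\rho^t)$. Therefore
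$$\mathbb E_t\sum_{t\le s<\rho^t}u_s\le1,\qquad 0\le t\le T.\tag{6}$$
Write $c_t=\sum_{s\le t}u_s$, with $c_{-1}=0$, and define
$$R=\sup\Big\{\mathbb E\sum_{t=0}^TZ_tu_t:\ u\ge0\text{ adapted, satisfying (6) and }c_T\le L\Big\}.$$
This problem no longer distinguishes between the individual rights. A chain of pseudo-stopping times has $c_T=\sum_kF^k_T\le L$, so $D\le R$.

If $Z\le1$, then for any chain we may replace $c$ by $c\wedge L$, and obtain
$$\mathbb EX_\tau\le R+\mathbb E(c_T-L)^+.\tag{7}$$

Our main estimate does not depend on the horizon, the filtration or the length of the refraction period.

**Theorem 7.** *Let $0\le Z\le1$.*

*(i) We have $R-\sqrt{L\log L}-2\sqrt L\le D\le R$.*

*(ii) If $s_{L+1}=\partial$ a.s., then $\Pi-\sqrt{L\log L}-\sqrt L\le D\le\Pi$.*

For a constant refraction period, the condition in (ii) reads $L\delta>T$. The proof extends the idea of Example 3: we make the number of used rights so uncertain that foresight can be hidden in it. We need the following form of the lemma of Khas'minskii (1959).

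**Proposition 8.** *If $u\ge0$ is adapted and satisfies (6), then for $0<\theta<1$ and $t\le T$,*
$$\mathbb E_t\exp\big(\theta(c_{\rho^t-1}-c_{t-1})\big)\le\frac1{1-\theta}.$$

*Proof.* For $s\ge t$ put $\xi_s=\sum_{s\le r<\rho^t}u_r$. Then $\mathbb E_s\xi_s\le1$, since $\rho^t\le\rho^s$. By (6) we have $u\le1$, so $b=\max_{s\ge t}\|\mathbb E_se^{\theta\xi_s}\|_\infty$ is finite. The difference $\xi_s-\xi_{s+1}$ is $\mathcal F_s$-measurable, and
$$e^{\theta\xi_s}-e^{\theta\xi_{s+1}}\le\theta(\xi_s-\xi_{s+1})e^{\theta\xi_s}.$$
Summing over $s\ge r$ and conditioning gives $\mathbb E_re^{\theta\xi_r}\le1+\theta b\,\mathbb E_r\xi_r$. Hence $b\le1+\theta b$. $\square$

*Proof of Theorem 7.* Only the lower bounds remain, and they are trivial for $L=1$. Let $L\ge2$. In case (i), let $u$ be any competitor for $R$. In case (ii), let $u$ be the intensity of a pathwise optimal chain. In both cases (6) holds and $\mathbb Ec_T\le L$. Put
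$$\lambda=\sqrt{\frac{\log L}L},\quad K=\tfrac12\sqrt{L\log L},\quad\theta=1-e^{-\lambda},\quad\gamma=\frac\theta\lambda,\quad\phi(y)=\min(1,e^{\lambda y}).$$
Note that $1-\lambda/2\le\gamma\le1$. For $t\le T$ define
$$F^k_t=1_{\{s_k\le t\}}\int_{k-1}^k\phi(\gamma c_t-K-a)\,da.$$

*Step 1: Feasibility.* Let $\xi=c_{\rho^t-1}-c_{t-1}$. Proposition 8 gives $\mathbb E_te^{\theta\xi}\le e^\lambda$. For $\mathcal F_t$-measurable $y$, Jensen's inequality therefore yields
$$\mathbb E_t\phi(y+\gamma\xi-1)\le\min\big(1,e^{\lambda y-\lambda}\,\mathbb E_te^{\theta\xi}\big)\le\phi(y).$$
Take $y=\gamma c_{t-1}-K-a$, integrate over $a\in[k-1,k]$, and use (3). This proves (4).

*Step 2: The lost intensity.* Let $w_t=\sum_k\Delta F^k_t$ and $n_t=\max\{k:s_k\le t\}$. Then
$$\begin{aligned}w_t&\ge\int_0^{n_t\wedge L}\big[\phi(\gamma c_t-K-a)-\phi(\gamma c_{t-1}-K-a)\big]da\\&=\int_{\gamma c_{t-1}}^{\gamma c_t}\big[\phi(y-K)-\phi(y-K-(n_t\wedge L))\big]dy.\end{aligned}$$
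It follows that
$$u_t-w_t\le(1-\gamma)u_t+\int_{\gamma c_{t-1}}^{\gamma c_t}\big[1-\phi(y-K)\big]dy+\int_{\gamma c_{t-1}}^{\gamma c_t}\phi\big(y-K-(n_t\wedge L)\big)dy.\tag{8}$$
The right side is nonnegative, so it also bounds $Z_t(u_t-w_t)$.

*Step 3: Summation.* Sum (8) over $t$ and take expectations. The first term contributes at most $\lambda L/2$, and the second at most $K$.

For the third, put $C_n=c_{s_{n+1}-1}$, so that $C_0=0$. Applying Proposition 8 on the events $\{s_n=t\}$ gives $\mathbb Ee^{\theta C_n}\le e^\lambda\,\mathbb Ee^{\theta C_{n-1}}$. Hence
$$\mathbb E\big[e^{\theta C_n}-e^{\theta C_{n-1}}\big]\le(e^\lambda-1)e^{\lambda(n-1)}=\theta e^{\lambda n}.$$
For each $n\le L$, the dates with $n_t=n$ thus contribute at most
$$\mathbb E\int_{\gamma C_{n-1}}^{\gamma C_n}e^{\lambda(y-K-n)}dy\le\gamma e^{-\lambda K}\le L^{-1/2}.$$
Together they contribute at most $\sqrt L$.

In case (ii) there are no other dates. In case (i) we have $\gamma c_T\le L$, so the dates with $n_t>L$ contribute at most $Le^{-\lambda K}=\sqrt L$. Since $\lambda L/2+K=\sqrt{L\log L}$, Theorem 4 completes the proof. $\square$

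### 3.2 Comparison with an insider

In this subsection the refraction period is a constant $\delta$, and $L$ is arbitrary. For an integer $h\ge1$, let $Y^{[h]}$ be the price in the filtration $(\mathcal F_{(t+h\delta)\wedge\partial})_t$. This is the value for a holder who sees $h$ refraction periods ahead.

**Theorem 9.** *If $0\le Z\le1$, then*
$$D-\frac L{h+1}-\sqrt{hL}\ \le\ Y^{[h]}\ \le\ D+\sqrt{L\log L}+4\sqrt{hL}.$$
*In particular, $|D-Y^{[h]}|=O(L^{2/3})$ for $h=\lceil L^{1/3}\rceil$, with an absolute constant.*

*Proof.* For a chain and an interval $B$ of at most $h\delta$ dates, write $x(B)=\sum_{t\in B}x_t$, and define $u(B)$ likewise. We have $x(B)\le h$ and
$$\mathbb Eu(B)^2\le2\,\mathbb E\sum_{t\in B}u_t\,\mathbb E_t\sum_{s\in B,\,s\ge t}x_s\le2h\,\mathbb Ex(B).$$
Thus $\zeta_B=u(B)-x(B)$ satisfies
$$\mathbb E_{\min B}\,\zeta_B=0,\qquad\mathbb E\zeta_B^2\le3h\,\mathbb Ex(B).\tag{9}$$
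We also use that $\mathbb E\zeta^+\le\frac12(\mathbb E\zeta^2)^{1/2}$ for any centred $\zeta$.

*Upper bound.* Take an insider's chain, and cut the dates into consecutive blocks of length $h\delta$, the last possibly shorter. Each $\zeta_B$ is measurable, in the original filtration, by the start of the next block but one. By (9), non-adjacent blocks are uncorrelated, so $\mathbb E(\sum_B\zeta_B)^2\le9hL$. As $c_T-L\le\sum_B\zeta_B$, (7) gives $Y^{[h]}\le R+\frac32\sqrt{hL}$. Now apply Theorem 7(i).

*Lower bound.* Take a chain of pseudo-stopping times attaining $D$; it has $c_T\le L$. Cut the dates into periods of length $\delta$ and delete every $(h+1)$th period. For a suitable offset, the expected payoff falls by at most $L/(h+1)$. The remaining dates form blocks of length at most $h\delta$, separated by $\delta$ deleted dates.

At the start of a block $B$, the insider knows $\mathcal F_{\max B}$. Using a fresh uniform variable, the insider draws an exercise pattern $(x'_t)_{t\in B}$ from the conditional law of $(x_t)_{t\in B}$ given $\mathcal F_{\max B}$. This preserves the expected payoff on $B$, and the combined pattern respects the refraction period.

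The variables $x'(B)-u(B)$ are conditionally independent given $\mathcal F_\partial$, with conditional means $-\mathbb E_{\max B}\,\zeta_B$, and have the same laws as the $-\zeta_B$. By (9), they are centred and uncorrelated, and their variances sum to at most $3hL$. Hence $\mathbb E(\sum_tx'_t-L)^+\le\sqrt{hL}$. Stopping after $L$ exercises loses at most this amount. Conditioning on the uniform variables shows that the resulting payoff is at most $Y^{[h]}$. $\square$

**Corollary 10.** *Let $(Z_t)_{t\ge0}$ be stationary, nonnegative, integrable and adapted to an arbitrary filtration, and fix $\delta$. Write $\Pi_{T,L}$ and $D_{T,L}$ for the bounds with horizon $T$ and $L$ rights. Then*
$$\lim_{T\to\infty}\ \sup_{L\ge1}\ \frac{\Pi_{T,L}-D_{T,L}}T=0.$$

*Proof.* Replacing $Z$ by $Z\wedge b$ does not increase $D$, and lowers $\Pi$ by at most $(T+1)\mathbb E(Z_0-b)^+$. After scaling we may therefore assume $Z\le1$. By Theorem 4, $D$ is nondecreasing in $L$, while $\Pi$ is constant for $L\ge T+1$. So it suffices to consider sequences along which $L/T\to\alpha\in[0,1]$.

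Let $w(n)$ be the perfect foresight value on $n$ consecutive dates with $\lfloor\alpha n\rfloor$ rights. Schedules on adjacent intervals can be joined after dropping the last exercise of the first interval. Thus $w(n+n')\ge w(n)+w(n')-1$, and $w(n)/n$ has a limit $\bar w$ by Fekete's lemma. Each right is worth at most one, so $\Pi/T\to\bar w$.

An insider can use the optimal schedule on every block of $h\delta$ dates, omitting its last exercise. This requires at most $L+o(T)$ rights. Theorem 9 therefore gives
$$\liminf\frac DT\ge\liminf\frac{Y^{[h]}}T\ge\frac{w(h\delta)-1}{h\delta}.$$
Let $h\to\infty$ and recall that $D\le\Pi$. $\square$

### 3.3 Sharpness of the error term

**Theorem 11.** *For every $a<1$ and all sufficiently large $L$, there is a model on a finite probability space, with $0\le Z\le1$, a constant refraction period $\delta$ and $T+1=L\delta$, in which*
$$\min(\Pi,R)-D\ge a\sqrt{L\log L}.$$

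*Proof.* Fix an integer $n\ge2$ and $0<\varepsilon<1$. Constants in $O(\cdot)$ may depend on $n$ and $\varepsilon$, but not on $L$.

*Step 1: The model.* Let $\delta=nL$, and split the dates into $L$ periods of length $\delta$. Period $i$ contains the dates
$$t_{i,j}=(i-1)(\delta+n)+j-1,\qquad1\le j\le n.$$
Let $\sigma_1,\dots,\sigma_L$ be independent and uniform on $\{1,\dots,n\}$. Put
$$Z_{t_{i,j}}=(1-\varepsilon+\varepsilon j/n)\,1_{\{\sigma_i\ge j\}},$$
let $Z=0$ at all other dates, and use the natural filtration.

Every chain exercises at most once per period. The best date of period $i$ is $t_{i,\sigma_i}$. These dates are more than $\delta$ apart, so they form the pathwise optimal chain. Its intensity at $t_{i,j}$ is $q_j1_{\{\sigma_i\ge j\}}$, where $q_j=1/(n-j+1)$. Thus it has $c_T=L+\sum_i\eta_i$, with
$$\eta_i=\sum_{j=1}^n\big(q_j1_{\{\sigma_i\ge j\}}-1_{\{\sigma_i=j\}}\big).$$
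The summands are martingale differences, and those with index less than $j$ add up to $\mathbb E_{t_{i,j}}\eta_i$. The $\eta_i$ are independent and centred, with variance
$$v=\frac1n\sum_{j=1}^n(1-q_j)=\mathbb E(1-q_{\sigma_i})\in(0,1).$$
By (7), $R\ge\Pi-\sqrt L$. It therefore suffices to bound $\Gamma=\Pi-D$ from below.

Fix a chain of pseudo-stopping times attaining $D$. Let $S_i$ count the periods among the first $i$ in which it does not exercise. Let $\beta_i$ be the probability that it does not exercise at $t_{i,\sigma_i}$. Comparing payoffs period by period gives
$$\Gamma\ge(1-\varepsilon)\,\mathbb ES_L,\qquad\Gamma\ge\frac\varepsilon n\sum_{i=1}^L\beta_i.\tag{10}$$
By Theorem 7(ii), $\sum_i\beta_i=O(\sqrt{L\log L})$. We show that a chain which misses so few best dates must skip many periods. To this end we study
$$V_i=S_i+\eta_1+\dots+\eta_i,\qquad V_0=0.$$

*Step 2: An identity for one period.* Fix $i$, and abbreviate $V=V_{i-1}$, $\eta=\eta_i$, $\sigma=\sigma_i$. Let $t_-$ and $t_+$ be the first and last dates of period $i$. Let $r$ be the exercise date in this period, with $r=t_+$ if there is none. For a function $W$ of $\sigma$, write $W_t=\mathbb E_tW$. Then $W_{t_-}=\mathbb EW$ and $W_{t_+}=W$.

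Let $N_t=\#\{k:\tau^k\le t\}$. Since $\{N_t\ge k\}=\{\tau^k\le t\}$, Proposition 1(b) shows that the conditional law of $N_t$ given $\mathcal F_{t+1}$ is $\mathcal F_t$-measurable. For $t_-\le t<t_+$ we have
$$V-1_{\{r\le t\}}=i-1-N_t+\eta_1+\dots+\eta_{i-1}.$$
Hence $\mathbb E[f(V-1_{\{r\le t\}})\Delta W_{t+1}]=0$ for bounded $f$. Summing over $t$ and rearranging gives
$$\mathbb E\big[f(V)(W-\mathbb EW)\big]=\mathbb E\big[(f(V)-f(V-1))(W-W_r)\big].\tag{11}$$
In particular, with $\|\cdot\|$ the supremum norm,
$$\big|\mathbb E[f(V)W]-\mathbb Ef(V)\,\mathbb EW\big|\le2\|f'\|\,\|W\|.\tag{12}$$

*Step 3: A second order estimate.* Let $g$ be smooth, nonincreasing and bounded, with bounded derivatives. On $\{r=t_{i,\sigma}\}$, the choice $W=\eta$ gives $W-W_r=q_\sigma-1$. By (11), and then (12),
$$\begin{aligned}\mathbb E[g'(V)\eta]&=\mathbb E[g''(V)(q_\sigma-1)]+O\big(\beta_i\|g''\|+\|g'''\|\big)\\&=-v\,\mathbb Eg''(V)+O\big(\beta_i\|g''\|+\|g'''\|\big).\end{aligned}$$
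Also by (12), $\mathbb E[g''(V)\eta^2]=v\,\mathbb Eg''(V)+O(\|g'''\|)$. Since $V_i\ge V+\eta$, Taylor's formula yields
$$\mathbb Eg(V_i)\le\mathbb E\Big[g(V_{i-1})-\frac v2\,g''(V_{i-1})\Big]+O\big(\beta_i\|g''\|+\|g'''\|\big).\tag{13}$$
The second order term has the opposite sign to that of a random walk. We exploit this by a Lindeberg type argument in which the test function becomes wider with time.

*Step 4: Iteration.* Fix a smooth nonincreasing $\psi$ which equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. With $G$ standard normal, put
$$g_i(y)=\mathbb E\,\psi\Big(\frac{y+\sqrt{vi}\,G}{\sqrt L}\Big).$$
Then $\|g_i^{(p)}\|=O(L^{-p/2})$ for $p\le4$, and the heat equation gives $g_{i-1}=g_i-\frac v2g_i''+O(L^{-2})$. Apply (13) with $g=g_i$ and sum over $i$. As $g_0(0)=0$, we obtain
$$\mathbb Eg_L(V_L)=O\Big(\frac1L\sum_i\beta_i+L^{-1/2}\Big)=O\Big(\sqrt{\frac{\log L}L}\Big).$$
Let $y_L=(1-\varepsilon)\sqrt{vL\log L}$. Then
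$$g_L(y_L)\ge\mathbb P\big(G\ge(1-\varepsilon)\sqrt{\log L}+v^{-1/2}\big)=L^{-(1-\varepsilon)^2/2+o(1)}.$$
Markov's inequality now shows that $\mathbb P(V_L\le y_L)\to0$. Since $S_L\ge0$ and $\mathbb E|\sum_i\eta_i|\le\sqrt L$,
$$\mathbb ES_L\ge y_L\,\mathbb P(V_L>y_L)-\sqrt L=(1-o(1))\,y_L.$$
By (10), $\liminf_L\Gamma/\sqrt{L\log L}\ge(1-\varepsilon)^2\sqrt v$. This exceeds $a$ when $\varepsilon$ is small and $n$ is large, because $v=1-\frac1n\sum_{j\le n}\frac1j\to1$. $\square$

**Remark 12.** In these models $\delta$ grows with $L$. We do not know whether the logarithm in Theorem 7 can be removed for a fixed constant $\delta$. Theorem 2 covers volume constraints and non-monotone refraction periods, but we make no claim that the estimates of this section extend to them.

## 4 An explicit example

Let the $Z_t$ be independent standard exponential variables in their natural filtration, and let $\delta=2$ and $L>T/2$. Only the refraction period restricts the holder.

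*The price.* The value $y_n$ with $n$ dates left satisfies $y_n=\mathbb E\max(y_{n-1},Z_0+y_{n-2})$, with $y_0=y_{-1}=0$. Its increments obey $d_n=e^{-d_{n-1}}$. This map is a contraction of $[1/e,1]$, so $Y/T$ converges to its fixed point $0.5671\ldots$

*Perfect foresight.* The increments of the pathwise optimum over $\{0,\dots,t\}$ obey $I_t=(Z_t-I_{t-1})^+$, with $I_{-1}=0$. By lack of memory, $I_t$ is standard exponential with some probability $p_t$, and zero otherwise. Moreover,
$$p_t=\mathbb Ee^{-I_{t-1}}=1-\tfrac12p_{t-1}.$$
Hence $\Pi/T\to2/3$. This is the known constant for maximum weight independent sets on a path or cycle; see Gamarnik, Nowicki and Swirszcz (2006).

Corollary 10 now gives the middle row of the following table.

| Penalty | Limit of the best bound divided by $T$ |
|---|---|
| None | $2/3$ |
| One martingale per right | $2/3$ |
| Martingales and the correction terms of BSZ | $0.5671\ldots$ (the price) |

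Without the correction terms, even the best martingales overprice this contract by about 17.5% in the limit, exactly as the zero penalty does.
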